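# Distinguishability Errors Compound over the Horizon: Global Convergence and Failure of Sign-SZPO

Claude

*Autonomous unpublished manuscript*

## Abstract

When the link function is unknown, a policy can be optimized by comparing two batches of $D$ trajectories and following the verdict. The expected verdict is wrong only if the two values lie within the *distinguishability* of the preference oracle. We ask whether the learned policy is equally accurate, and show that it can be worse by a factor of the horizon $H$. Consider `Sign-SZPO` with small perturbations, tabular softmax policies, an exploratory MDP, and a Bradley–Terry oracle of expertise $\gamma\le D$. The worst-case suboptimality of a limit policy is $\Theta(\min\{H,\gamma^2H^4/D^2\})$. For $\gamma=1/H$ and $D=\lceil\sqrt H\rceil$, the oracle correctly ranks any two policies whose values differ by at least $1$. Yet on an MDP with five states per step, the algorithm goes from the uniform policy to the *worst* policy, which is $\Omega(H)$-suboptimal. Conversely, if $D>\gamma H^{3/2}/\sqrt\Delta$, where $\Delta$ is the action gap, the algorithm converges almost surely to the optimal value at rate $T^{-1/2+o(1)}$, even with one comparison per iteration. This threshold is sharp up to a constant, and the result confirms an asymptotic form of a conjecture of Zhang and Ying.

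## 1 Introduction

Reinforcement learning (RL) from preferences replaces numerical rewards by comparisons between trajectories (Christiano et al., 2017). Most methods assume a known link function that turns a return difference into a preference probability. `Sign-SZPO` (Zhang and Ying, 2025) does not need one. It perturbs the policy, asks an oracle which of the two policies produced the better batch of $D$ trajectories, and steps toward the winner. Its authors bound the gradient norm of the output, and conjecture that a global convergence rate holds for tabular policies.

**Distinguishability.** A nonlinear link does not commute with expectation, so the oracle may favor the policy with the smaller value. Zhang and Ying measure this effect by the distinguishability $\varepsilon_D^*$, the value difference above which the expected verdict is reliable. They suggest viewing the output as the oracle's favorite policy in an $\varepsilon_D^*$-neighborhood of a stationary one.

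However, $\varepsilon_D^*$ describes one comparison, whereas a policy is assembled from decisions at $H$ steps. It is not obvious that errors at these steps can add up. The oracle sees whole trajectories, and its ranking of any two policies is accurate to $\varepsilon_D^*$ however many steps they differ in. This leads to our question:

> *Is the policy learned by `Sign-SZPO` as accurate as a single comparison, or must the batch size grow with the horizon?*

We show that the errors do add up, and determine by how much.

### 1.1 Our Contributions

Let $\gamma$ bound the curvature of the link; for the Bradley–Terry model it is the expertise. Put $\varepsilon_D=\gamma^2H^3/D^2$. A Bradley–Terry oracle with $\gamma H\le\sqrt D$ has $\varepsilon_D^*\le\varepsilon_D$. In contrast, for all $\gamma\le D$, the worst-case suboptimality of a policy to which `Sign-SZPO` converges is

$$
\Theta\big(\min\{H,\;H\varepsilon_D\}\big).
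$$

The upper bound holds for an unknown link. The lower bound holds for the Bradley–Terry link on an MDP in which the same action is better at every decision point under every policy. The factor $H$ disappears if the state records the reward collected so far.

We also prove that the loss vanishes when the action gap exceeds $\varepsilon_D$. Earlier guarantees for this family of algorithms concern stationarity, retain an error floor, and use a growing number of comparisons per iteration (Zhang and Ying, 2025; Wang et al., 2026). To our knowledge, ours is the first global guarantee for `Sign-SZPO`, and the first example in which its loss exceeds the distinguishability by a factor of the horizon.

## 2 Preliminaries

**Episodic RL.** We consider a finite MDP with horizon $H$, and write $x=(h,s)$ for state $s$ at step $h$. Each $x$ has at most $A$ actions, and is a *decision point* if it has at least two. The unobserved rewards $r(x,a)$ lie in $[0,1]$, and the return $R\in[0,H]$ is their sum along a trajectory. For a Markov policy $\pi$, let $d^\pi(x)$ be the probability of visiting $x$, let $V^\pi(x)$ and $Q^\pi(x,a)$ be the value functions, and let $V(\pi)=\mathbb E_\pi[R]$. Stars denote optimal values. The *action gap* $\Delta$ is the smallest positive value of $V^*(x)-Q^*(x,a)$, with $\Delta=\infty$ if there is none.

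**Policy Parameterization.** We use tabular softmax policies, $\pi_\theta(a|x)\propto\exp(\theta_{x,a})$.

**Preference Feedback.** Given two batches of size $D$, the oracle prefers the first with probability $\sigma(y)$, where $y$ is the difference of their average returns. Let $\varsigma=\sigma-\frac12$. With independent returns $X_1,\dots,X_D$ from $\pi'$ and $Y_1,\dots,Y_D$ from $\pi$, the expected margin of $\pi'$ over $\pi$ is

$$
W(\pi',\pi)=\mathbb E\,\varsigma\Big(\frac1D\sum_{i=1}^D(X_i-Y_i)\Big).
$$

**Assumption 1.** *The link $\sigma:[-H,H]\to[0,1]$ is $C^3$ and satisfies $\sigma(-y)=1-\sigma(y)$, $\sigma'>0$, and $|\sigma'''|\le\gamma^2\sigma'$ for some $\gamma>0$.*

The Bradley–Terry link $\sigma(y)=(1+e^{-\gamma y})^{-1}$ qualifies, since $\sigma'''=\gamma^2\sigma'\cdot(1-6\sigma(1-\sigma))$. So do unclipped linear links and all mixtures of Bradley–Terry links with expertise in $(0,\gamma]$. The agent knows neither $\sigma$ nor $\gamma$.

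## 3 Sign Stochastic Zeroth-Order Policy Optimization in Tabular MDPs

We study the algorithm of Zhang and Ying (2025) unchanged, with a constant perturbation distance $\mu$ and learning rates $\alpha_t=\alpha/\sqrt t$, as in their analysis. Write $\pi_t=\pi_{\theta_t}$.

**Algorithm 1 (`Sign-SZPO`).** For $t=1,2,\dots$:

1. Draw a standard normal vector $v_t$ and set $\theta_t'=\theta_t+\mu v_t$.
2. For $i=1,\dots,N$, draw fresh batches from $\pi_{\theta_t'}$ and $\pi_t$. Set $o_{t,i}=1$ if the oracle prefers the first, and $o_{t,i}=0$ otherwise.
3. Set $\hat g_t=\operatorname{sign}\big[\sum_i(o_{t,i}-\frac12)\big]v_t$ and $\theta_{t+1}=\theta_t+\alpha_t\hat g_t$.

**Surrogate Return.** Let $Y$ be a return of $\pi$, and let $S$ be an independent sum of $D-1$ differences of independent returns of $\pi$. Note that $S$ is symmetric. Define

$$
\psi_\pi(y)=\mathbb E\,\varsigma'\Big(\frac{y+S}{D}\Big),\qquad
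\phi_\pi(r)=D\,\mathbb E\,\varsigma\Big(\frac{r-Y+S}{D}\Big).
\tag{1}
$$

Then $\psi_\pi$ is even and $\phi_\pi'(r)=\mathbb E\,\psi_\pi(r-Y)$. For small $\mu$, the algorithm follows the policy gradient of the surrogate return $\phi_\pi(R)$ (Lemma 3). We write

$$
\widetilde Q^\pi(x,a)=\mathbb E_\pi\big[\phi_\pi(R)\mid x\text{ is visited and }a\text{ is played there}\big].
$$

**Risk Attitudes.** For the Bradley–Terry link, $\phi_\pi$ is approximately linear minus a small multiple of $(r-V(\pi))^3$. An episode that is ahead is therefore treated as risk-averse, and one that is behind as risk-seeking. A Markov policy cannot tell which is the case, so each state inherits the attitude of the episodes that usually visit it. Our lower bound gives consecutive states opposite attitudes.

## 4 Main Results

### 4.1 Definitions and Assumptions

The next assumption is the episodic counterpart of the exploratory start distribution used for softmax policy gradient (Agarwal et al., 2021; Mei et al., 2020).

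**Assumption 2.** *There is $\rho>0$ such that $d^\pi(x)\ge\rho$ for every policy $\pi$ and every decision point $x$.*

**Definition 1** (Distinguishability; Zhang and Ying, 2025). *$\varepsilon_D^*$ is the smallest threshold such that $W(\pi',\pi)\ge\frac12\varsigma(y/2)$ whenever $y=V(\pi')-V(\pi)\ge\varepsilon_D^*$.*

Recall that $\varepsilon_D=\gamma^2H^3/D^2$. As a benchmark, we first bound the error of one comparison.

**Proposition 1.** *For the Bradley–Terry link with $\gamma H\le\sqrt D$, any two policies with $y=V(\pi')-V(\pi)\ge0$ satisfy*

$$
W(\pi',\pi)\ge\tfrac78\varsigma(y)-\tfrac1{24}\gamma\varepsilon_D .
$$

*Consequently $\varepsilon_D^*\le\varepsilon_D$, and every maximizer of $\pi\mapsto\min_{\pi'}W(\pi,\pi')$ is $\varepsilon_D$-optimal.*

The proof is in Appendix C. In this regime, an exhaustive tournament among policies loses at most $\varepsilon_D$, so any larger loss is caused by the optimization.

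### 4.2 Convergence Rate and Limiting Loss

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $D,N\ge1$. There is $\mu_0>0$ such that for all $\mu\in(0,\mu_0]$, $\alpha>0$ and $\theta_1$, the following hold almost surely.*

*(i) If $\Delta>\varepsilon_D$, then $V(\pi_t)\to V^*$ and*

$$
\frac{\sum_{t\le T}\alpha_t\,(V^*-V(\pi_t))}{\sum_{t\le T}\alpha_t}\le T^{-1/2+o(1)} .
$$

*(ii) For any $\Delta$, if $\pi_t$ converges to a policy $\pi_\infty$, then $V^*-V(\pi_\infty)\le H\varepsilon_D$. If the return is determined by the last state and action, this improves to $\varepsilon_D$.*

*(iii) In all cases, $\limsup_t\,(V^*-V(\pi_t))\le(A^H-1)\varepsilon_D$.*

The ratio in (i) is the mean suboptimality of the output rule of Zhang and Ying, which picks iterate $t$ with probability proportional to $\alpha_t$. The next theorem shows that the condition in (i) and the first bound in (ii) are both sharp.

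**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $H\ge1000$, and let the link be Bradley–Terry with $\gamma\le D$. There exist an initial parameter $\theta_1$ and an MDP that satisfies Assumption 2, has at most five states per step and two actions, and has $\Delta\ge c\min\{1,\varepsilon_D\}$, such that the following holds. For every $N$, all sufficiently small $\mu$, and then all sufficiently small $\alpha$, with probability at least $0.99$ the policies $\pi_t$ converge to a policy $\pi_\infty$ with*

$$
V^*-V(\pi_\infty)\ge cH\min\{1,\varepsilon_D\}.
$$

*If $\gamma H\le\sqrt D$, then $\pi_1$ is the uniform policy and $\pi_\infty$ is the unique worst policy.*

The proofs are in Appendices D and E. Call a loss $\ell$ *attainable* if, on some instance satisfying Assumptions 1 and 2 and for arbitrarily small $\mu$, some choice of $\alpha$ and $\theta_1$ gives positive probability of converging to a policy of suboptimality at least $\ell$. Theorems 1(ii) and 2 give the following at once.

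**Corollary 1.** *For $H\ge1000$, $\gamma\le D$ and any $N$, the supremum of the attainable losses is $\Theta(\min\{H,\gamma^2H^4/D^2\})$.*

**Insights.** For $\gamma\le1$, the worst limiting loss is $o(H)$ exactly when $D\gg\gamma H^{3/2}$. The MuJoCo experiments of Zhang and Ying scale the logistic link so that $\gamma H$ is $1$ or $3$. Under such a scaling, a constant batch size resolves one percent of the return range in every comparison. The same guarantee for the limit policy needs $D$ of order $\sqrt H$.

The transition can be abrupt. When $\varepsilon_D\le1$ and $\gamma H\le\sqrt D$, batch size $D$ leads to the worst policy on the MDP of Theorem 2. By Theorem 1(i), every batch size above $D/\sqrt c$ leads to the best policy on the same MDP.

**Preference Oracle Quality.** Neither bound depends on $N$, so the majority vote is not needed for Theorem 1 and does not prevent Theorem 2. Expertise increases the worst limiting loss quadratically, until the loss saturates.

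**Proof Roadmap and Technical Challenges.** We show that the expected update moves the logits according to pairwise differences of $Q$-values, each distorted by at most $\varepsilon_D$. Two obstacles prevent a standard policy gradient analysis. The surrogate changes with the policy, so neither it nor the value is monotone. In addition, the noise does not shrink as the policy becomes deterministic, and $\sum_t\alpha_t^2=\infty$. We measure time at each state by a clock built from its softmax normalizer. This clock grows polynomially, whereas the accumulated noise changes probabilities only by factors $t^{o(1)}$. For Theorem 2, we show that the update opposes the true gradient in every coordinate on a box of policies.

## 5 A Hard Instance

Let $n=2\lfloor H/8\rfloor$, and fix an amplitude $\beta$ and a bonus $\delta$. Every step pays $\frac12$ plus the amounts listed below.

1. **Head start** (steps $1,\dots,n$). Nature draws $I$ uniformly from $\{1,\dots,n\}$. The state is $B=(-1)^I$, and each step pays $B\beta/n$.
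2. **Chain** (steps $n+1,\dots,2n+1$). The episode waits in state $B$ until step $n+I$, when it enters $x_I$. The state $x_j$ belongs to step $n+j$ and does not record $B$. There, *go* pays $\delta$ and leads to $x_{j+1}$, while *stop* leaves the chain. Only *stop* is available at $x_{n+1}$. After stopping at $x_K$, the state keeps only the parity of $K$.
3. **Lottery** (steps $2n+2,\dots,3n+1$). The state is $L$, where $L=0$ if $K$ is even and $L$ is a uniform sign if $K$ is odd. Each step pays $L\beta/n$.

The process is Markov if a waiting episode enters $x_j$ with probability $\mathbb P(I=j\mid I\ge j,B)$. There are at most five states per step. The only decision points are $x_1,\dots,x_n$, and each is visited with probability at least $1/n$. We have

$$
R=\tfrac H2+\beta(B+L)+\delta(K-I),\qquad V(\pi)=\tfrac H2+\delta\,\mathbb E_\pi[K-I].
\tag{2}
$$

Thus *go* is better at every decision point under every policy. Always stopping is the unique worst policy, with suboptimality $\delta(n+1)/2$.

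The surrogate sees this differently. Most visitors of an even state are ahead, and they prefer its safe exit to the risky exit that follows. Most visitors of an odd state are behind, and they prefer its risky exit to the safe one that follows. Each state gives up the bonus to keep its own exit.

## 6 Conclusion

The accuracy of single comparisons does not carry over to the policy that `Sign-SZPO` learns. A limit policy can lose $H\varepsilon_D$, up to a constant and the trivial cap $H$, and it cannot lose more. Once the batch size passes the threshold set by the action gap, the algorithm is globally optimal with one comparison per iteration. Whether the bound $H\varepsilon_D$ extends to runs that do not converge remains open.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
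- N. Bäuerle, U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 2014.
- J. C. Carr, P. Panangaden, D. Precup, B. Van Roy. Reinforcement learning with pairwise preferences in long-term decision problems. arXiv:2606.00367, 2026.
- P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, D. Amodei. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- T. El Bakkali, R. Bouftini, Q. Zhang, O. Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166, 2026.
- D. Kahneman, A. Tversky. Prospect theory: An analysis of decision under risk. *Econometrica*, 1979.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- N. Kallus. Semiparametric preference optimization: Your language model is secretly a single-index model. arXiv:2512.21917, 2025.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.
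- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, D. Schuurmans. Stochastic gradient succeeds for bandits. *ICML*, 2023.
- R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
- G. Swamy, C. Dann, R. Kidambi, Z. S. Wu, A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. *ICML*, 2024.
- D. Wang, Q. Zhang, L. Ying. Efficient federated RLHF via zeroth-order policy optimization. arXiv:2604.17747, 2026.
- Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? arXiv:2306.14111, 2023.
- Y. Xu, R. Wang, L. Yang, A. Singh, A. Dubrawski. Preference-based reinforcement learning with finite-time guarantees. *NeurIPS*, 2020.
- H. Yu. Ordinal credit assignment: Multi-step reinforcement learning from comparisons alone. arXiv:2605.06375, 2026.
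- Q. Zhang, H. Wei, L. Ying. Reinforcement learning from human feedback without reward inference: Model-free algorithm and instance-dependent analysis. *Reinforcement Learning Journal*, 2024.
- Q. Zhang, L. Ying. Sign-SZPO: Provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066, 2025.

## Appendix A: Related Works

**Sign-Based Policy Optimization.** The algorithm and the notion of distinguishability are due to Zhang and Ying (2025). They prove $\varepsilon_D^*=\widetilde O(H/\sqrt D)$ for a wider class of links, and observe that a more nonlinear link can increase it. Wang et al. (2026) extend the stationarity bound to federated learning. El Bakkali et al. (2026) bound the gradient norm for random search with noisy comparisons.

**Provable Preference-Based RL.** Xu et al. (2020) obtain global guarantees by assuming that the better policy always wins in expectation. Zhang et al. (2024) use batched duels between actions, judged noiselessly on partial trajectories, with batches of order $H^2/\Delta^2$. Their oracle and algorithm differ from ours. Wang et al. (2023) show that an unknown link can make the optimal policy unidentifiable from single-trajectory comparisons. Kallus (2025) treats unknown links under an identification condition.

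**Win Rates and Returns.** It is known that a preferred policy can have a smaller value. Examples with one misranked decision appear in Xu et al. (2020), Zhang et al. (2024), Zhang and Ying (2025) and Yu (2026); see also Carr et al. (2026). Theorem 2 instead produces a loss far above the gap of every misranked pair. For $D=1$, our surrogate is the centered win rate against the current policy used in self-play (Munos et al., 2024; Swamy et al., 2024). Opposite risk attitudes toward gains and losses are the reflection effect of Kahneman and Tversky (1979). The need to track accumulated reward under a nonlinear utility is classical (Bäuerle and Rieder, 2014).

**Softmax Policy Gradient.** Agarwal et al. (2021) and Mei et al. (2020) prove global convergence with exact gradients. We borrow the conservation of the sum of logits from the former. Mei et al. (2023) treat unbiased bandit gradients whose noise vanishes along with the progress. Our updates are biased and their noise persists.

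## Appendix B: Discussions

**Scope.** Our results are asymptotic. The constant $\mu_0$ depends on the MDP, the link, $D$ and $N$, and the $o(1)$ in Theorem 1(i) also depends on the run. We do not claim a polynomial burn-in time, which fails even for exact softmax policy gradient in discounted MDPs (Li et al., 2021). Theorem 2 concerns `Sign-SZPO` and is not an information-theoretic lower bound.

**Runs That Do Not Converge.** The expected update need not be a gradient field. When $\Delta\le\varepsilon_D$, we do not prove that $\pi_t$ converges. For runs that do not, our only bound is Theorem 1(iii).

## Appendix C: Proof of Proposition 1

Write $X_i-Y_i=y+\xi_i$. Then $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2\le H^2/2$ and $|\xi_i|\le2H$, so $\mathbb E|\xi_i|^3\le H^3$. Here $\varsigma(y)=\frac12\tanh(\gamma y/2)$, which satisfies $|\varsigma'''|\le\gamma^3/8$ on $\mathbb R$.

We use Lindeberg's replacement method, multiplying the $\xi_i$ one at a time by independent uniform signs. This preserves the first two moments. By Taylor's theorem, each replacement changes $\mathbb E\,\varsigma(y+\frac1D\sum_i\xi_i)$ by at most $2\cdot\frac{\gamma^3}{8}\cdot\frac{H^3}{6D^3}$. Hence

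$$
W(\pi',\pi)\ge\mathbb E\,\varsigma(y+\xi)-\gamma\varepsilon_D/24,
$$

where $\xi$ is symmetric and $\gamma^2\mathbb E\xi^2\le\gamma^2H^2/(2D)\le\frac12$. For $y\ge0$,

$$
\frac{\varsigma(y+\xi)+\varsigma(y-\xi)}2
=\varsigma(y)\,\frac{\cosh\gamma y+1}{\cosh\gamma y+\cosh\gamma\xi}
\ge\frac{\varsigma(y)}{\cosh^2(\gamma\xi/2)}
\ge\varsigma(y)\Big(1-\frac{\gamma^2\xi^2}4\Big).
$$

Taking expectations proves the displayed claim.

Since $\gamma\varepsilon_D=(\gamma H)^3/D^2\le1$, concavity gives $\varsigma(\varepsilon_D)\ge\gamma\varepsilon_D/5$. For $y\ge\varepsilon_D$ we obtain $W(\pi',\pi)\ge\frac23\varsigma(y)$, so $\varepsilon_D^*\le\varepsilon_D$. Finally, an optimal policy has margin at least $-\gamma\varepsilon_D/24$ against every policy. A policy with suboptimality at least $\varepsilon_D$ has margin at most $-2\gamma\varepsilon_D/15$ against an optimal one, so it is not a maximizer. ∎

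## Appendix D: Proof of Theorem 1

If $\gamma H\ge D$, then $\varepsilon_D\ge H$. Parts (ii) and (iii) are then trivial, and the hypothesis of (i) makes every policy optimal. In proving Theorem 1, we therefore assume $\gamma H<D$.

### D.1 Fundamental Lemmas

**Lemma 1** (Performance difference; Kakade and Langford, 2002). *For any reward function and Markov policies $\pi,\pi'$,*

$$
V(\pi')-V(\pi)=\sum_xd^{\pi'}(x)\sum_a\pi'(a|x)\big(Q^\pi(x,a)-V^\pi(x)\big).
$$

**Lemma 2.** *Suppose $\gamma H<D$, and let $\kappa_\pi=\psi_\pi(0)\ge\min\sigma'$. There is $\varepsilon'<\varepsilon_D$ such that, for every $\pi$, the values of $\phi_\pi(r)/\kappa_\pi-r$ on $[0,H]$ lie in an interval of length $\varepsilon'$.*

*Proof.* Put $\lambda=\gamma^2H^2/D^2<1$ and $U=\max_{|y|\le H}|\psi_\pi(y)/\kappa_\pi-1|$. Assumption 1 gives $|\psi_\pi''|\le(\gamma/D)^2\psi_\pi$, and $\psi_\pi'(0)=0$ because $\psi_\pi$ is even. Taylor's theorem yields $U\le\frac\lambda2(1+U)$, so $U\le\lambda/(2-\lambda)$. By (1), $|\phi_\pi'/\kappa_\pi-1|\le U$ on $[0,H]$. Take $\varepsilon'=H\lambda/(2-\lambda)<H\lambda=\varepsilon_D$. ∎

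### D.2 Proof of Convergence Rate

Let $f_N(w)$ be the expected sign of the vote when each of the $N$ comparisons is won independently with probability $\frac12+w$. This is a polynomial with $f_N'(0)>0$. The expected update at $\theta$ is

$$
\bar g(\theta)=\mathbb E\big[f_N\big(W(\pi_{\theta+\mu v},\pi_\theta)\big)\,v\big].
$$

Decompose $\theta_t=\bar\theta_t+M_t$, where $M_t=\sum_{i<t}\alpha_i(\hat g_i-\bar g(\theta_i))$ is a martingale. The $\hat g_i$ have bounded second moments, and $\sum_i\alpha_i^2/\log^2(i+1)<\infty$. The martingale convergence theorem and Kronecker's lemma therefore give

$$
M_t=o(\log t)\quad\text{almost surely.}
\tag{3}
$$

We use two lemmas, proved in D.3 and D.4. The first describes the expected update. Like (3), it does not require $\gamma H<D$.

**Lemma 3.** *With $\pi=\pi_\theta$, at every decision point $x$,*

$$
\bar g_{x,a}(\theta)=\mu f_N'(0)\,\pi(a|x)\sum_{a'}\pi(a'|x)\,J_\theta(x,a,a'),
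$$

*where $J_\theta$ is antisymmetric in $(a,a')$ and bounded in $\theta$. As $\mu\to0$, uniformly in $\theta$,*

$$
J_\theta(x,a,a')\to d^\pi(x)\big(\widetilde Q^\pi(x,a)-\widetilde Q^\pi(x,a')\big).
$$

The second is a deterministic statement about one softmax.

**Lemma 4.** *Let $\theta_t=\bar\theta_t+M_t\in\mathbb R^k$ with $M_t=o(\log t)$, and let $p_t$ be the softmax of $\theta_t$. Suppose that*

$$
\bar\theta_{t+1,a}=\bar\theta_{t,a}+\alpha_t\,p_{t,a}\,(J_tp_t)_a
$$

*for uniformly bounded antisymmetric matrices $J_t$.*

*(a) For every $a$, $\liminf_t(J_tp_t)_a\le0$.*

*(b) Let $\mathcal G$ be a nonempty set of actions and $c>0$. Suppose $J_t(a,a')\ge c$ for all $a\in\mathcal G$, $a'\notin\mathcal G$ and all large $t$. Then $p_t(\mathcal G^c)\to0$ and $\sum_{t\le T}\alpha_tp_t(\mathcal G^c)\le T^{o(1)}$.*

Choose $\mu_0$ so that, for $\mu\le\mu_0$, the error in Lemma 3 is at most

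$$
\eta=\rho\,(\min\sigma')\,(\varepsilon_D-\varepsilon')/H.
$$

Given that $x$ is visited, the reward collected before $x$ is independent of the action at $x$. The conditional means of $R$ under $a$ and $a'$ therefore differ by $Q^\pi(x,a)-Q^\pi(x,a')$. Lemmas 2 and 3 give

$$
\Big|\frac{J_\theta(x,a,a')}{\kappa_\pi d^\pi(x)}-\big(Q^\pi(x,a)-Q^\pi(x,a')\big)\Big|\le\varepsilon_D,
\qquad \kappa_\pi d^\pi(x)\ge\rho\min\sigma'>0.
\tag{4}
$$

Fix a run on which (3) holds. Lemma 4 applies at each decision point, with $J_t=\mu f_N'(0)J_{\theta_t}(x,\cdot,\cdot)$.

**Part (iii).** Let $e_h=\limsup_t\max_s\big(V^*(h,s)-V^{\pi_t}(h,s)\big)$ and $e_{H+1}=0$. For $x$ at step $h$,

$$
Q^*(x,a)-e_{h+1}-o(1)\le Q^{\pi_t}(x,a)\le Q^*(x,a).
$$

Sort the actions at $x$ by decreasing $Q^*$. Let $\mathcal G_x$ contain those before the first consecutive gap larger than $\varepsilon_D+e_{h+1}$, or all actions if there is no such gap. By (4), $\mathcal G_x$ satisfies the hypothesis of Lemma 4(b), so $\pi_t(\mathcal G_x|x)\to1$. Every action in $\mathcal G_x$ has $V^*(x)-Q^*(x,a)\le(A-1)(\varepsilon_D+e_{h+1})$. Hence

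$$
e_h\le(A-1)(\varepsilon_D+e_{h+1})+e_{h+1}.
$$

Equivalently, $e_h+\varepsilon_D\le A(e_{h+1}+\varepsilon_D)$, which proves (iii).

**Part (i).** If $\Delta>\varepsilon_D$ and $e_{h+1}=0$, then $\mathcal G_x$ is exactly the set of optimal actions, so $e_h=0$. Backward induction gives $V(\pi_t)\to V^*$. Lemma 1, with $\pi$ optimal and $\pi'=\pi_t$, gives

$$
V^*-V(\pi_t)\le H\sum_x\pi_t(\mathcal G_x^c|x).
$$

The rate follows from Lemma 4(b) and $\sum_{t\le T}\alpha_t\ge\alpha\sqrt T$.

**Part (ii).** Suppose $Q^{\pi_\infty}(x,a)-V^{\pi_\infty}(x)>\varepsilon_D$ for some $(x,a)$. Then (4) and continuity give $\liminf_t(J_tp_t)_a>0$, contradicting Lemma 4(a). All advantages of $\pi_\infty$ are thus at most $\varepsilon_D$. Since $\sum_xd^{\pi^*}(x)=H$, Lemma 1 gives the bound $H\varepsilon_D$.

Now suppose $R$ is determined by the last state and action, and put $\phi=\phi_{\pi_\infty}$. Then $\phi(R)$ is an ordinary terminal reward, whose action values under $\pi_\infty$ are $\widetilde Q^{\pi_\infty}$. By Lemmas 3 and 4(a), its advantages are at most $\eta/\rho$. Lemma 1 gives $\mathbb E_{\pi^*}\phi(R)-\mathbb E_{\pi_\infty}\phi(R)\le H\eta/\rho$. By Lemma 2,

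$$
V^*-V(\pi_\infty)\le\varepsilon'+\frac{H\eta}{\rho\min\sigma'}=\varepsilon_D .\qquad∎
$$

### D.3 Proof of Lemma 3

Let $\theta'=\theta+\mu v$ and $\pi'=\pi_{\theta'}$. Gaussian integration by parts gives

$$
\bar g(\theta)=\mu\,\mathbb E\big[f_N'(W(\pi',\pi))\,\nabla_{\theta'}W(\pi',\pi)\big].
$$

With $X_i$ from $\pi'$ and $Y_i$ from $\pi$, put

$$
\phi_{\pi',\pi}(r)=D\,\mathbb E\,\varsigma\Big(\frac1D\Big(r+\sum_{i=2}^DX_i-\sum_{i=1}^DY_i\Big)\Big),\qquad
F_{\pi',\pi}(x,a)=d^{\pi'}(x)\,\mathbb E_{\pi'}[\phi_{\pi',\pi}(R)\mid x,a].
$$

The score of a trajectory with respect to $\theta'_{x,a}$ is $\mathbf 1\{x\text{ visited}\}\big(\mathbf 1\{a\text{ played at }x\}-\pi'(a|x)\big)$. Summing over the $D$ trajectories of the first batch,

$$
\frac{\partial W(\pi',\pi)}{\partial\theta'_{x,a}}=\sum_{a'}\pi'(a|x)\pi'(a'|x)\big(F_{\pi',\pi}(x,a)-F_{\pi',\pi}(x,a')\big).
$$

The stated formula therefore holds with the antisymmetric function

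$$
J_\theta(x,a,a')=\mathbb E\Big[\frac{f_N'(W(\pi',\pi))}{f_N'(0)}\cdot\frac{\pi'(a|x)\pi'(a'|x)}{\pi(a|x)\pi(a'|x)}\cdot\big(F_{\pi',\pi}(x,a)-F_{\pi',\pi}(x,a')\big)\Big].
$$

Both $W$ and $F$ are polynomials in $(\pi',\pi)$, so they are bounded and Lipschitz on the compact set of policy pairs. Every ratio $\pi'(a|x)/\pi(a|x)$ lies between $e^{-2\mu\|v\|_\infty}$ and $e^{2\mu\|v\|_\infty}$. Hence the integrand differs from its value at $v=0$ by at most $C(e^{4\mu\|v\|_\infty}-1)$, with $C$ independent of $\theta$. This bound is integrable, and its expectation tends to zero with $\mu$. Finally, $W(\pi,\pi)=0$ and $F_{\pi,\pi}=d^\pi\widetilde Q^\pi$. ∎

### D.4 Proof of Lemma 4

For nonnegative sequences, write $x_t\lesssim y_t$ if $x_t=O(t^\epsilon y_t)$ for every $\epsilon>0$. This relation is preserved by partial sums, and $e^{\pm M_{t,a}}\lesssim1$. Define

$$
Z_t=\sum_ae^{\theta_{t,a}},\qquad u_{t,a}=e^{-\bar\theta_{t,a}},\qquad \Gamma_t=1+\sum_{i<t}\frac{\alpha_i}{Z_i}.
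$$

Note that $u_{t,a}\,p_{t,a}=e^{M_{t,a}}/Z_t$.

**The clock grows polynomially.** The increments of $\bar\theta_{t,a}$ are bounded and are $O(\alpha_tp_{t,a})$. Thus

$$
|u_{t+1,a}-u_{t,a}|=O(\alpha_tu_{t,a}p_{t,a})\lesssim\alpha_t/Z_t,
$$

and so $u_{t,a}\lesssim\Gamma_t$. By antisymmetry, $\sum_a\bar\theta_{t,a}$ is constant. Therefore $\max_a\bar\theta_{t,a}$ is bounded below, and $e^{\bar\theta_{t,a}}$ is a constant multiple of $\prod_{a'\ne a}u_{t,a'}$. These facts give $1\lesssim Z_t\lesssim\Gamma_t^{k-1}$. Since $\Gamma_t$ is increasing, substituting into its definition gives $\sqrt t/\Gamma_t^{k-1}\lesssim\Gamma_t\lesssim\sqrt t$. We conclude that

$$
\Gamma_t\gtrsim t^{1/(2k)},\qquad \bar\theta_t=O(\log t).
\tag{5}
$$

**Part (a).** Suppose $(J_tp_t)_a\ge c>0$ for all large $t$. Then $\bar\theta_{t,a}$ is bounded below, so $p_{t,a}\gtrsim1/Z_t$. Summing the increments gives $\bar\theta_{t,a}\gtrsim\Gamma_t$ for large $t$, contradicting (5).

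**Part (b).** By antisymmetry, the terms within $\mathcal G$ cancel in the increment of $\sum_{a\in\mathcal G}\bar\theta_{t,a}$. For large $t$, this increment is at least $c\,\alpha_t\,p_t(\mathcal G)\,p_t(\mathcal G^c)$. This has two consequences:

- The sum is bounded below, so $p_t(\mathcal G)\gtrsim1/Z_t$.
- By (5), $\sum_{i<t}\alpha_i\,p_i(\mathcal G)\,p_i(\mathcal G^c)=O(\log t)$.

Together they give

$$
\sum_{i<t}\frac{\alpha_i}{Z_i}\,p_i(\mathcal G^c)\lesssim1.
\tag{6}
$$

Let $a\notin\mathcal G$. For large $t$ and some constant $C$, we have $-(J_tp_t)_a\ge c-Cp_t(\mathcal G^c)$. Using $e^y\ge1+y$,

$$
u_{t+1,a}-u_{t,a}\ge\frac{\alpha_te^{M_{t,a}}}{Z_t}\big(c-Cp_t(\mathcal G^c)\big).
$$

The positive terms have partial sums $\gtrsim\Gamma_t$. By (6), the subtracted terms have partial sums $\lesssim1$. Hence (5) gives $u_{t,a}\gtrsim\Gamma_t$, that is,

$$
p_{t,a}\lesssim\frac1{\Gamma_tZ_t}.
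$$

This tends to zero by (5) and $Z_t\gtrsim1$. Finally, $\Gamma_{t+1}-\Gamma_t\to0$, so

$$
\sum_{t\le T}\alpha_tp_{t,a}\lesssim\sum_{t\le T}\frac{\Gamma_{t+1}-\Gamma_t}{\Gamma_t}=O(\log\Gamma_{T+1})=O(\log T).\qquad∎
$$

## Appendix E: Proof of Theorem 2

### E.1 Choice of the Instance

Let $c_0\le1/10$ be a small absolute constant, and set

$$
\beta=c_0\min\{H,(D/\gamma)^{2/3}\},\qquad
\delta=\frac{\gamma^2\beta^3}{1000D^2}=\frac{c_0^3}{1000}\min\{\varepsilon_D,1\}.
$$

Since $D/\gamma\ge1$, we have $\gamma\beta/D\le c_0$ and $\delta\le c_0^2\beta/1000$. Also $n\ge H/5\ge200$ and $\beta\le n/2$, so all rewards below lie in $[0,1]$.

**Case 1: $\gamma H\le\sqrt D$.** Use the MDP of Section 5, and put $p=1$.

**Case 2: $\gamma H>\sqrt D$.** We reduce the variance of the return by adding a gate. With probability $p=1/(2D)$, the episode runs as in Section 5. Otherwise it has head start $B=0$ and reaches a further decision point $x_0$ at step $n$. There, *stop* takes the safe exit $K=0$, while *go* costs $100\delta$ and leads to $x_1$.

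In both cases there are at most five states per step, Assumption 2 holds, and $\Delta=\delta$. Always going gains at least $n\delta/4$ over always stopping. In Case 1 this follows from (2), and in Case 2 the gain is at least $(1-p)(n-100)\delta$. It therefore suffices to prove convergence to the policy that always stops.

Let $z_j=\theta_{x_j,\mathrm{go}}-\theta_{x_j,\mathrm{stop}}$ and $q_j=\pi_\theta(\mathrm{go}|x_j)$. Initialize at $z_j^{\rm in}=0$ for $j\ge1$, and in Case 2 at $z_0^{\rm in}=\log(c_0p/n)-0.4$. Define the box

$$
\mathcal B=\{\theta:\ z_j\le z_j^{\rm in}+0.4\ \text{ for all }j\}.
$$

On $\mathcal B$, we have $q_j\le0.6$ for $j\ge1$, and $q_0\le c_0p/n$ in Case 2.

**Lemma 5.** *If $c_0$ is small enough, then for every $\theta\in\mathcal B$ and every decision point $x_j$, with $\pi=\pi_\theta$,*

$$
d^\pi(x_j)\big(\widetilde Q^\pi(x_j,\mathrm{go})-\widetilde Q^\pi(x_j,\mathrm{stop})\big)\le-\frac{p\gamma\delta}{2n}.
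$$

### E.2 Proof of Convergence to the Stopping Policy

Fix $N$. By Lemmas 3 and 5, for every sufficiently small $\mu$ there is $c_1>0$, independent of $\alpha$, such that on $\mathcal B$

$$
\bar g_{x_j,\mathrm{go}}(\theta)-\bar g_{x_j,\mathrm{stop}}(\theta)\le-c_1e^{z_j}.
\tag{7}
$$

Here we used that $q_j(1-q_j)e^{-z_j}$ is bounded below on $\mathcal B$. Put $c_2=c_1\min_je^{z_j^{\rm in}-0.1}$.

**The iterates stay in the box.** Divide time into windows $m^2\le t<(m+1)^2$. In window $m$,

$$
\alpha\le\sum\alpha_t\le3\alpha,\qquad \sum\alpha_t^2\le3\alpha^2/m.
$$

Let $\omega_m$ be the largest displacement of the martingale part of any $z_j$ from the start of this window. The inequalities of Doob and Burkholder give $\mathbb E\,\omega_m^4\le C\alpha^4/m^2$, with $C$ independent of $\alpha$. Hence there is $m_0$, also independent of $\alpha$, such that with probability at least $0.995$ we have $\omega_m\le c_2\alpha$ for all $m\ge m_0$.

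Take $\alpha$ so small that $(6+c_2)\alpha\le0.1$ and that, with probability at least $0.995$, no $z_j$ moves by more than $0.1$ up to time $m_0^2$. On the intersection of the two events, we show by induction that $z_j\le z_j^{\rm in}+0.1$ for all $j$ at the start of each window $m\ge m_0$.

The left side of (7) is at most $2$ in absolute value for every $\theta$. Thus each $z_j$ moves by at most $(6+c_2)\alpha\le0.1$ in the window, and the iterates remain in $\mathcal B$. If $z_j$ starts the window at or below $z_j^{\rm in}$, it ends at or below $z_j^{\rm in}+0.1$. Otherwise it stays above $z_j^{\rm in}-0.1$, and by (7) its net change is at most $-c_2\alpha+\omega_m\le0$. This completes the induction.

**The iterates converge.** On the same event, let $\bar z_{j,t}$ be $z_{j,t}$ without its martingale part. By (3) and (7), in the notation of D.4,

$$
e^{-\bar z_{j,t+1}}-e^{-\bar z_{j,t}}\ge c_1\alpha_t\,e^{z_{j,t}-\bar z_{j,t}}\gtrsim\alpha_t.
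$$

Summing gives $q_{j,t}\le e^{z_{j,t}}\lesssim t^{-1/2}$. With probability at least $0.99$, the policy therefore converges to always stopping. ∎

### E.3 Proof of Lemma 5

Subtract $H/2$ from all returns, and write $\phi=\phi_\pi$ and $\psi=\psi_\pi$. In this proof, the constants in $O(\cdot)$ are absolute and do not depend on $c_0$.

**Moments of the return.** On $\mathcal B$, an episode that enters the chain collects at least $m$ bonuses with probability at most $0.6^m$. Since $100\delta\le\beta$, the return $Y$ of $\pi$ satisfies

$$
\mathbb E|Y|^3=O(\beta^3),\qquad|\mathbb EY|=O(\delta)=O(c_0^2\beta).
$$

In Case 1, $\operatorname{Var}Y=O(\beta^2)$ and $\gamma^2\beta^2\le c_0^2D$. In Case 2, $Y=0$ unless the chain is entered, which has probability at most $2p=1/D$. This gives $\operatorname{Var}Y=O(\beta^2/D)$. In both cases,

$$
\gamma^2\operatorname{Var}Y/D=O(c_0^2).
$$

**Shape of the surrogate.** Put $\Lambda=\gamma^3/(8D^2)$. We have $\varsigma'''(y)=-\gamma^3/8+O(\gamma^5y^2)$ on $\mathbb R$, and $\mathbb E(y+S)^2\le y^2+2D\operatorname{Var}Y$. Hence

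$$
\psi''(y)=-\Lambda\big(1+O(\gamma^2y^2/D^2+c_0^2)\big).
$$

Integrate from $\psi'(0)=0$ and use $\phi''(r)=\mathbb E\,\psi'(r-Y)$. For $|r|\le2\beta$, this gives $\phi''(r)=-\Lambda r+O(c_0^2\Lambda\beta)$. In the same way, $\varsigma'(y)\ge\frac\gamma4(1-\gamma^2y^2/4)$ gives $\phi'(r)\ge\frac\gamma4(1-O(c_0^2))$. For small $c_0$ we obtain

$$
|\phi''(r)+\Lambda r|\le\frac{\Lambda\beta}{10}\ \text{ and }\ \phi'(r)\ge\frac\gamma5\quad\text{for }|r|\le2\beta,
\qquad 0\le\phi'\le\frac\gamma4\quad\text{on }\mathbb R.
\tag{8}
$$

For a head start $B\in\{-1,0,1\}$, the surrogate value of the risky exit minus that of the safe exit is

$$
P_B=\frac{\phi(\beta B+\beta)+\phi(\beta B-\beta)}2-\phi(\beta B)
=\frac12\int_{-\beta}^{\beta}(\beta-|y|)\,\phi''(\beta B+y)\,dy.
$$

Since $\Lambda\beta^3=125\gamma\delta$, (8) gives

$$
P_B=-62.5\,\gamma\delta\,(B+\zeta_B),\qquad|\zeta_B|\le0.1.
\tag{9}
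$$

**The chain.** Fix $j\ge1$. An episode with $B\ne0$ enters at $x_i$ and reaches $x_j$ with probability

$$
w_i=\frac pn\prod_{l=i}^{j-1}q_l,\qquad 1\le i\le j.
$$

We have $w_j=p/n$ and $w_{i-1}\le0.6\,w_i$, so

$$
\sum_i(-1)^{j-i}w_i\ge0.4\,\frac pn,\qquad
\sum_iw_i\le2.5\,\frac pn,\qquad
\sum_i(j-i+2.5)\,w_i\le10\,\frac pn.
$$

First ignore the bonuses. After *go* at $x_j$, the episode stops at an index of the opposite parity with some probability $\nu\ge0.4$, independently of its past. Relative to *stop*, this changes its expected surrogate by $(-1)^j\nu P_B$, where $B=(-1)^i$. By (9), the total contribution is at most

$$
-62.5\,\gamma\delta\,\nu\sum_iw_i\big((-1)^{j-i}-0.1\big)
\le-62.5\,\gamma\delta\cdot0.4\cdot0.15\,\frac pn=-3.75\,\frac{p\gamma\delta}n.
$$

Now restore the bonuses. They can only raise the surrogate value of *stop*. After *go*, the episode has at most $j-i+2.5$ bonuses in expectation. By (8), they raise the contribution of *go* by at most

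$$
\frac{\gamma\delta}4\sum_i(j-i+2.5)\,w_i\le2.5\,\frac{p\gamma\delta}n.
$$

The net contribution is at most $-1.25\,p\gamma\delta/n$, which proves the lemma in Case 1.

**The gate.** In Case 2, an episode with $B=0$ reaches $x_j$ with probability at most $0.6^{j-1}c_0p/n$. By (8) and (9), its surrogate values for *go* and *stop* differ by $O(j\gamma\delta)$. It therefore adds $O(c_0)\,p\gamma\delta/n$, and the claimed bound at $x_j$ holds for small $c_0$.

It remains to treat $x_0$, where *stop* has surrogate value $\phi(0)$. After *go*, the episode collects at most $1.5$ bonuses in expectation. By (8) and (9),

$$
\begin{aligned}
\widetilde Q^\pi(x_0,\mathrm{go})-\phi(0)
&\le\mathbb E\,\phi(\beta L-100\delta)-\phi(0)+\tfrac38\gamma\delta\\
&\le|P_0|-20\gamma\delta+\tfrac38\gamma\delta\;\le\;-13\gamma\delta.
\end{aligned}
$$

Since $d^\pi(x_0)=1-p\ge\frac12$, the claim follows. ∎
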